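# The Skipping Sampler: A short proof of symmetry, ergodicity and comparison

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the three main theorems of Moriarty, Vogrinc and Zocca on the Skipping Sampler. For an even underlying proposal density and a symmetric halting regime under which skipping terminates, the sampler is a Metropolis-Hastings algorithm whose proposal is symmetric on the conditioning set. If the underlying Random Walk Metropolis chain is irreducible, the sampler obeys the Strong Law of Large Numbers from every point of positive target density. It then also has a spectral gap at least as large as that chain's, and inherits each of its Central Limit Theorems with no larger variance. The proof computes no transition density and uses neither jump chains nor the theory of Harris chains.

**Keywords:** Markov Chain Monte Carlo; Skipping Sampler; path reversal; Peskun ordering.

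**MSC-class:** 65C05 (primary), 60F05, 60J05, 65C40 (secondary).

## 1 Introduction

This article concerns the Skipping Sampler of Moriarty, Vogrinc and Zocca [1], an algorithm for targets

$$\pi=\frac{\rho\,\mathbf 1_C}{\rho(C)},\tag{1}$$

where $\rho$ is a probability density on $\mathbb R^d$ and $C$ is a Borel set. When a Random Walk Metropolis (RWM) proposal misses $C$, the sampler keeps jumping in the same direction until it reaches $C$ or is halted.

The main results of [1] identify this procedure as a Metropolis-Hastings (MH) algorithm and, when the RWM chain is irreducible, give a Strong Law of Large Numbers (SLLN) and a comparison with RWM that includes the Central Limit Theorem (CLT). We prove all three, with two simplifications.

The first is to reverse the *unstopped* path of displacements. Its law involves neither the starting point nor $C$, so conditioning on its endpoint yields a symmetric proposal density without calculation. The second is a single lemma saying that bounded, asymptotically harmonic functions are asymptotically constant. It gives the SLLN directly, with irreducibility and Harris recurrence as consequences, and it also drives the transfer of the CLT.

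### 1.1 Background and related work

In [1] the proposal density is built recursively along rays. The authors' revised version [2, Proposition 2.1] shortens this by reversing a Chapman-Kolmogorov integral and then converting from spherical coordinates; it is the shortest earlier proof we know. The idea of reversal is theirs, and Park and Atchadé [3] use it for sequential proposals. We apply it to the path itself, which removes the integrals.

Asmussen and Glynn [4] derived Harris recurrence from the ergodic theorem, and Forré [5] gives another route to the SLLN that avoids Harris theory. Our Lemma 5.1 is a version for sequences of the harmonic function argument of Tierney [6]. Harmonic functions are used to change the initial law in [7, Chapter 17].

The comparison of Dirichlet forms is the standard one behind the Peskun-Tierney ordering [8, 9]. Ordering theorems such as those in [9, 10] compare limits of variances of square integrable functions, and Kipnis and Varadhan [11] turn a finite limit into a CLT. Lemma 5.2 is their theorem, with the familiar spectral proof included.

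The hypothesis stated in [1], however, is convergence in distribution, so a converse is also needed. Brown, Rosenthal and Zhou [12] recently proved such a converse for stationary ergodic reversible chains. We claim no priority for it, but give a direct proof in the case needed here (Lemma 5.4). That proof uses Fourier-perturbed kernels, which go back to Nagaev [13], and the level set decomposition of Rudolf and Ullrich [14].

Section 2 recalls the algorithm and Section 3 states the theorems. Section 4 compares the arguments, and Section 5 contains the proofs.

## 2 The Skipping Sampler

Given a proposal density $p$, the algorithm $\mathrm{MH}(\pi,p)$ at state $x$ draws $z$ from $p(x,\cdot)$ and moves there with probability

$$\min\Big\{1,\frac{\pi(z)p(z,x)}{\pi(x)p(x,z)}\Big\},\tag{2}$$

read as $1$ when the denominator vanishes. Otherwise it stays at $x$.

**Assumption 2.1.** The target has the form (1), with $0<\rho(C)<1$.

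### 2.1 Directional and jump densities

**Assumption 2.2.** The underlying proposal is $q(x,y)=q(y-x)$ for an even probability density $q$, and $q_\varphi(\varphi):=\int_0^\infty q(r\varphi)r^{d-1}dr>0$ for all $\varphi\in\mathbb S^{d-1}$.

A draw from $q$ has a direction with density $q_\varphi$. Given the direction $\varphi$, its length has density $q_{r|\varphi}(r|\varphi):=q(r\varphi)r^{d-1}/q_\varphi(\varphi)$. Both densities are unchanged by $\varphi\mapsto-\varphi$.

### 2.2 Halting regime

A halting regime $\mathcal K=\{K_\varphi\}$ is a family of random variables in $\mathbb N\cup\{\infty\}$, where $\mathbb N=\{1,2,\dots\}$. Their laws depend measurably on $\varphi$, and $K_\varphi$ and $K_{-\varphi}$ have the same law.

### 2.3 Skipping chain

Draw $\Phi$ from $q_\varphi$. Given $\Phi=\varphi$, let $K,R_1,R_2,\dots$ be independent, with $K$ distributed as $K_\varphi$ and each $R_j$ having density $q_{r|\varphi}(\cdot|\varphi)$. Define the displacements

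$$W_0:=0,\qquad W_k:=(R_1+\dots+R_k)\Phi .$$

The skipping chain from $x$ is $(x+W_k)_{k\ge1}$. Its first point is the RWM proposal, and its entry time into $C$ is $T_C:=\inf\{k\ge1:x+W_k\in C\}$.

### 2.4 Finite skipping condition

**Assumption 2.3.** For every $x\in\mathbb R^d$, $T_C\wedge K<\infty$ almost surely.

This is implied by the moment condition imposed in [1, Assumption 2.3].

> **Algorithm 1: Skipping Sampler (one step from $x$)**
>
> 1. Run a fresh skipping chain and propose $Z:=x+W_{T_C\wedge K}$.
> 2. Move to $Z$ with probability $\alpha(x,Z):=\min\{1,\pi(Z)/\pi(x)\}$, read as $1$ if $\pi(x)=0$. Otherwise stay at $x$.

## 3 Main results

Assumptions 2.1–2.3 are in force throughout, and the theorems are numbered as in [1].

**Theorem 3.1 (Symmetry).** *There is a proposal density $q_{\mathcal K}$ such that Algorithm 1 is $\mathrm{MH}(\pi,q_{\mathcal K})$ and $q_{\mathcal K}(x,z)=q_{\mathcal K}(z,x)$ for all $x,z\in C$.*

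Neither $\mathrm{MH}(\pi,q)$ nor $\mathrm{MH}(\pi,q_{\mathcal K})$ can leave $\mathcal X:=\{\pi>0\}\subset C$. Let $P$ and $P_{\mathcal K}$ be their respective kernels on $\mathcal X$. A chain on $\mathcal X$ is *$\pi$-irreducible* if, from every starting point, it visits each set of positive $\pi$-measure with positive probability. It is *Harris recurrent* if these probabilities all equal $1$.

**Theorem 3.2 (SLLN).** *If $P$ is $\pi$-irreducible, then $P_{\mathcal K}$ is $\pi$-irreducible and Harris recurrent. Moreover, for every $x\in\mathcal X$ and every $\pi$-integrable $f$, the Skipping Sampler started at $x$ satisfies*

$$\lim_{n\to\infty}\frac1n\sum_{j=0}^nf(X_j)=\pi(f)\quad\text{almost surely.}\tag{3}$$

Write $\langle f,g\rangle=\pi(f\bar g)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$. The *spectral gap* of a $\pi$-reversible kernel $M$ is the infimum of $\langle(I-M)g,g\rangle$ over $g$ with $\pi(g)=0$ and $\|g\|=1$. We say that the *CLT holds for $f$ with variance $\sigma^2\in[0,\infty)$* if

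$$\sqrt n\,\Big(\frac1n\sum_{j=0}^nf(X_j)-\pi(f)\Big)\Rightarrow N(0,\sigma^2).$$

**Theorem 3.3 (Comparison with RWM).** *Suppose that $P$ is $\pi$-irreducible.*

*i) $\langle P_{\mathcal K}f,f\rangle\le\langle Pf,f\rangle$ for all $f\in L^2(\pi)$.*

*ii) The spectral gaps $\lambda$ of $P$ and $\lambda_{\mathcal K}$ of $P_{\mathcal K}$ satisfy $\lambda_{\mathcal K}\ge\lambda$.*

*iii) Let $f$ be real and $\pi$-integrable. Suppose the CLT holds for $f$ under $P$, from some initial law on $\mathcal X$, with variance $\sigma^2(f)$. Then it holds under $P_{\mathcal K}$, from every initial law on $\mathcal X$, with a variance $\sigma^2_{\mathcal K}(f)\le\sigma^2(f)$.*

The statement of (iii) in [1] specifies neither an initial law nor a moment condition. The form above covers every choice.

## 4 Discussion

The table shows what replaces each part of the original argument.

| Step | In [1] | Here |
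|---|---|---|
| Proposal density | Killed, stopped and halted chains; a recursion for densities; a separate case for $K=\infty$ | One conditioning on the endpoint |
| Irreducibility | Two lemmas on runs of acceptances and the jump chain | A consequence of (3) |
| Harris recurrence and SLLN | Three results quoted from Harris chain theory | Lemma 5.1 and the ergodic theorem |
| CLT | A quoted comparison theorem | Proved in Section 5.3 |

Section 5.3 is longer than the citation it replaces, because it proves the CLT and starts from convergence in distribution alone. If one assumes that $f\in L^2(\pi)$ and that $\sigma^2(f)$ is the limit of the stationary variances, and is content to quote [10, 11], its three lemmas can be omitted.

The proofs use only four properties of the displacements:

- the law of $(K,W_1,W_2,\dots)$ does not depend on $x$;
- it is invariant under the reversals of Section 5.1;
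- each $W_k$ has a density;
- the density of $W_1$ is $q$.

The theorems therefore also hold, under the same assumptions, for the variant with equal jumps $W_k=kW_1$ suggested in [2, Section 4.1.2].

## 5 Proofs

Besides textbook probability, Fourier analysis and the spectral theorem, we use two facts about a stationary ergodic real sequence $(D_j)$.

- *Birkhoff's theorem.* If $D_0$ is integrable, then $n^{-1}\sum_{j=0}^nD_j\to\mathbb ED_0$ almost surely.
- *The martingale CLT* [15]. If the $D_j$ are square integrable martingale differences, then $n^{-1/2}\sum_{j=0}^nD_j\Rightarrow N(0,\mathbb ED_0^2)$.

### 5.1 Proof of Theorem 3.1

For $k\in\mathbb N$ let $\Gamma_k:=(K,W_0,\dots,W_k)$. Define the reversal of $\gamma=(\kappa,w_0,\dots,w_k)$, where $w_0=0$, by

$$\gamma^*:=(\kappa,\ w_k-w_k,\ w_{k-1}-w_k,\ \dots,\ w_0-w_k).$$

This is an involution. Reversing $\Gamma_k$ amounts to replacing $(K,\Phi,R_1,\dots,R_k)$ by $(K,-\Phi,R_k,\dots,R_1)$, which has the same law. Hence $(W_k,\Gamma_k)$ and $(-W_k,\Gamma_k^*)$ have the same law.

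The vector $W_k$ has a Lebesgue density, because its direction has a density and, given the direction, so does its length. Conditioning on $W_k$, we can thus write the law of $(W_k,\Gamma_k)$ as $dv\,\beta_k(v,d\gamma)$ for a kernel $\beta_k$ of finite measures. By the previous paragraph, $(v,D)\mapsto\beta_k(-v,D^*)$ is another such kernel. Replacing $\beta_k$ by the average of the two, we have

$$\beta_k(v,D)=\beta_k(-v,D^*)\qquad\text{for every }v\text{ and every Borel set }D.\tag{4}$$

Let $D_k(x,z)$ be the set of $\gamma$ along which skipping from $x$ stops at step $k$ at the point $z$. Explicitly,

$$x+w_k=z,\qquad\kappa\ge k,\qquad x+w_j\notin C\ \ (0<j<k),\qquad\text{and }\kappa=k\text{ if }z\notin C.$$

By Assumption 2.3, for every $x$ the proposal $Z$ has the jointly measurable density

$$q_{\mathcal K}(x,z):=\sum_{k\ge1}\beta_k\big(z-x,\,D_k(x,z)\big).$$

A path from $x$ to $z$ and its reversal from $z$ to $x$ visit the same intermediate points. So for $x,z\in C$ we have $D_k(x,z)^*=D_k(z,x)$, and (4) gives $q_{\mathcal K}(x,z)=q_{\mathcal K}(z,x)$. Resetting any infinite values of $q_{\mathcal K}$ to $0$ affects neither this symmetry nor the law of $Z$.

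Finally, take $p=q_{\mathcal K}$ in (2), and let $q_{\mathcal K}(x,z)>0$, as holds almost surely at $z=Z$. If $\pi(x)=0$, both (2) and $\alpha(x,z)$ equal $1$. If $\pi(x)>0=\pi(z)$, both equal $0$. Otherwise $x,z\in C$, and they agree by symmetry. ∎

### 5.2 Proof of Theorem 3.2

From now on $P$ is $\pi$-irreducible. For $M\in\{P,P_{\mathcal K}\}$, let $m_M(x,y)$ be $\alpha(x,y)$ times the corresponding proposal density, so that

$$M(x,dy)=m_M(x,y)\,dy+(1-a_M(x))\,\delta_x(dy),\qquad a_M(x):=\int_{\mathcal X}m_M(x,y)\,dy.$$

The function $\pi(x)m_M(x,y)$ is symmetric on $\mathcal X^2$. Thus $M$ preserves $\pi$, is a self-adjoint contraction of $L^2(\pi)$, and has Dirichlet form

$$\mathcal E_M(g):=\langle(I-M)g,g\rangle=\frac12\iint|g(x)-g(y)|^2\,\pi(x)m_M(x,y)\,dx\,dy.$$

When the RWM proposal lands in $C$, it is also the skipping proposal. So for each $x\in\mathcal X$ we have $m_{P_{\mathcal K}}(x,\cdot)\ge m_P(x,\cdot)$ almost everywhere, and therefore

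$$\mathcal E_{P_{\mathcal K}}\ge\mathcal E_P,\qquad a_{P_{\mathcal K}}(x)\ge a_P(x)>0.\tag{5}$$

The last inequality holds because an irreducible chain can leave $x$.

**Lemma 5.1.** *Let $M\in\{P,P_{\mathcal K}\}$ and let $h_n:\mathcal X\to\mathbb C$ be measurable and uniformly bounded. If $(I-M)h_n\to0$ at every point, then $h_n-\pi(h_n)\to0$ at every point.*

*Proof.* Subtracting constants, assume $\pi(h_n)=0$. Let $h$ be a weak subsequential limit of $(h_n)$ in $L^2(\pi)$. Bounded convergence gives $(I-M)h=0$, so $\mathcal E_P(h)=0$ by (5). Hence $h$ is almost surely constant along the trajectory of the stationary RWM chain. By irreducibility $h$ is $\pi$-almost everywhere constant, and the constant is $\pi(h)=0$.

It follows that $h_n\to0$ weakly in $L^2(\pi)$. By uniform boundedness, $\pi(h_ng)\to0$ for all $g\in L^1(\pi)$. Taking $g=m_M(x,\cdot)/\pi$, we get

$$a_M(x)h_n(x)=(I-M)h_n(x)+\int_{\mathcal X} m_M(x,y)h_n(y)\,dy\longrightarrow0,$$

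and $a_M(x)>0$ by (5). ∎

*Proof of Theorem 3.2.* Let $G$ be a shift-invariant event for the Skipping Sampler. The function $h(x):=\mathbb P_x(G)$ satisfies $P_{\mathcal K}h=h$, so it is constant on $\mathcal X$ by Lemma 5.1 with $h_n=h$. Since $h(X_n)=\mathbb P_x(G\mid X_0,\dots,X_n)\to\mathbf 1_G$ almost surely, the constant is $0$ or $1$. In particular the stationary chain is ergodic.

Now let $G$ be the event in (3), which is shift-invariant. Birkhoff's theorem gives $\pi(h)=1$, so $h\equiv1$, which proves (3). With $f=\mathbf 1_B$, (3) shows that from every $x\in\mathcal X$ the chain almost surely visits any $B$ with $\pi(B)>0$ infinitely often. This gives Harris recurrence and irreducibility. ∎

### 5.3 Proof of Theorem 3.3

Write $S_n(f):=\sum_{j=0}^nf(X_j)$. We pass from the CLT under $P$ to an inequality for $\mathcal E_P$, apply (5), and pass back. The way back is classical.

**Lemma 5.2 (Kipnis-Varadhan).** *Let $f\in L^2(\pi)$ be real and let $H\in[0,\infty)$. Suppose that $|\langle f,g\rangle|^2\le H\,\mathcal E_{P_{\mathcal K}}(g)$ for all $g\in L^2(\pi)$. Then under $P_{\mathcal K}$, from every initial law on $\mathcal X$, $S_n(f)/\sqrt n\Rightarrow N(0,V)$ with $V\le2H-\|f\|^2$.*

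*Proof.* Let $\mu$ be the spectral measure of $f$ for $P_{\mathcal K}$. By hypothesis $f\perp\ker(I-P_{\mathcal K})$, so $\mu(\{1\})=0$. For $0<\delta<1$ put

$$\psi_\delta(s):=\frac{\mathbf 1_{\{s\le1-\delta\}}}{1-s},\qquad g_\delta:=\psi_\delta(P_{\mathcal K})f,\qquad f_\delta:=(I-P_{\mathcal K})g_\delta.$$

Both $\langle f,g_\delta\rangle$ and $\mathcal E_{P_{\mathcal K}}(g_\delta)$ equal $\int\psi_\delta\,d\mu$, which is therefore at most $H$. So as $\delta\downarrow0$,

$$V_\delta:=\int(1+s)\psi_\delta(s)\,\mu(ds)\ \uparrow\ V:=\int\frac{1+s}{1-s}\,\mu(ds)\le2H-\|f\|^2.$$

Start the chain from $\pi$. Up to the term $g_\delta(X_0)-g_\delta(X_{n+1})$, the sum $S_n(f_\delta)$ consists of the stationary ergodic martingale differences $g_\delta(X_{j+1})-P_{\mathcal K}g_\delta(X_j)$. Their variance is $\|g_\delta\|^2-\|P_{\mathcal K}g_\delta\|^2=V_\delta$, so $S_n(f_\delta)/\sqrt n\Rightarrow N(0,V_\delta)$. Moreover,

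$$\mathbb E_\pi\big[S_n(f-f_\delta)^2\big]=\int_{(1-\delta,1)}\sum_{j,l=0}^ns^{|j-l|}\,\mu(ds)\le(n+1)(V-V_\delta).$$

Letting $n\to\infty$ and then $\delta\downarrow0$ proves the stationary CLT.

For other initial laws, fix $t\in\mathbb R$ and put $h_n(x):=\mathbb E_xe^{itS_n(f)/\sqrt n}$. Shifting the trajectory changes $S_n(f)$ by $f(X_{n+1})-f(X_0)$, which is $o(\sqrt n)$ almost surely by (3) applied to $f^2$. Thus $(I-P_{\mathcal K})h_n\to0$ pointwise, and Lemma 5.1 gives $h_n(x)\to e^{-Vt^2/2}$ for every $x$. It remains to integrate over the initial law. ∎

The next lemma is needed only when $f$ is not already known to be square integrable.

**Lemma 5.3.** *There is $\eta>0$ such that $\eta\|(I-P)g\|^2\le2(\|g\|^2-\|Pg\|^2)$ for all $g\in L^2(\pi)$.*

*Proof.* The Fourier transform $\hat q(\xi)=\int\cos(\xi\cdot v)q(v)\,dv$ is continuous, vanishes at infinity and never equals $-1$. Hence $\hat q\ge\eta-1$ for some $\eta>0$. Put $g_t:=g\mathbf 1_{\{\pi>t\}}$. Drop the nonnegative rejection term from $\langle Pg,g\rangle$, and write $\min\{\pi(x),\pi(y)\}=\int_0^\infty\mathbf 1_{\{\pi(x)>t,\ \pi(y)>t\}}dt$. Plancherel's identity then gives

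$$\langle Pg,g\rangle\ge\int_0^\infty\!\!\int(q*g_t)\,\bar g_t\,dx\,dt\ge(\eta-1)\int_0^\infty\!\!\int|g_t|^2\,dx\,dt=(\eta-1)\|g\|^2.$$

So the spectrum of $P$ lies in $[\eta-1,1]$, where $\eta(1-s)^2\le2(1-s^2)$. ∎

**Lemma 5.4.** *Let $f:\mathcal X\to\mathbb R$ be measurable. Suppose that $S_n(f)/\sqrt n\Rightarrow N(0,\sigma^2)$ under $P$, from some initial law $\nu$ on $\mathcal X$. Then $f\in L^2(\pi)$ and*

$$|\langle f,g\rangle|^2\le\tfrac12\big(\sigma^2+\|f\|^2\big)\,\mathcal E_P(g)\qquad\text{for all }g\in L^2(\pi).$$

*Proof.* We build approximate solutions of $(I-P)g=f$ from characteristic functions. Let $\varepsilon\downarrow0$ along a sequence in $(0,1)$. Take a standard exponential variable $\tau$ independent of the chain, and set

$$N_\varepsilon:=\big\lfloor\tau/|\log(1-\varepsilon)|\big\rfloor,\qquad u_\varepsilon(x):=\mathbb E_x\exp\big(i\sqrt\varepsilon\,S_{N_\varepsilon}(f)\big).$$

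Since $\varepsilon N_\varepsilon\to\tau$, conditioning on $\tau$ and using the assumed CLT gives

$$\nu(u_\varepsilon)\to\mathbb Ee^{-\sigma^2\tau/2}=\frac1{1+\sigma^2/2}=:c>0.$$

The variable $N_\varepsilon$ is geometric with $\mathbb P(N_\varepsilon=0)=\varepsilon$, so the Markov property yields

$$e^{-i\sqrt\varepsilon f}u_\varepsilon=Pu_\varepsilon+\varepsilon(1-Pu_\varepsilon).\tag{6}$$

As $|u_\varepsilon|\le1$, it follows that $|(I-P)u_\varepsilon|\le\sqrt\varepsilon|f|+2\varepsilon$. By Lemma 5.1, $u_\varepsilon-\pi(u_\varepsilon)\to0$ pointwise. Integrating against $\nu$ shows that $\pi(u_\varepsilon)\to c$. Hence $u_\varepsilon\to c$ and $Pu_\varepsilon\to c$ pointwise.

Put $g_\varepsilon:=u_\varepsilon/(ic\sqrt\varepsilon)$. Then (6) gives

$$(I-P)g_\varepsilon\to f\ \text{ pointwise},\qquad|(I-P)g_\varepsilon|\le(|f|+2)/c.\tag{7}$$

Taking squared norms of both sides of (6) gives

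$$\|g_\varepsilon\|^2-\|Pg_\varepsilon\|^2=\frac{2\operatorname{Re}\langle Pu_\varepsilon,1-Pu_\varepsilon\rangle+\varepsilon\|1-Pu_\varepsilon\|^2}{c^2}\longrightarrow\frac{2c(1-c)}{c^2}=\sigma^2.\tag{8}$$

By Lemma 5.3, (7), (8) and Fatou's lemma, $\pi(f^2)\le2\sigma^2/\eta<\infty$. So the convergence in (7) also holds in $L^2(\pi)$, by domination. The identity $2(I-P)=(I-P^2)+(I-P)^2$ now shows that $2\mathcal E_P(g_\varepsilon)\to\sigma^2+\|f\|^2$. To conclude, pass to the limit in the Cauchy-Schwarz inequality

$$|\langle(I-P)g_\varepsilon,g\rangle|^2\le\mathcal E_P(g_\varepsilon)\,\mathcal E_P(g).\qquad∎$$

*Proof of Theorem 3.3.* Part (i) is the first inequality in (5), and (ii) follows by taking infima.

For (iii) we may assume $\pi(f)=0$, since centring changes the normalised sum only by $\pi(f)/\sqrt n$. By Lemma 5.4 and (5), the hypothesis of Lemma 5.2 holds with $H=\frac12(\sigma^2(f)+\|f\|^2)$. The CLT under $P_{\mathcal K}$ follows, with $\sigma_{\mathcal K}^2(f)\le2H-\|f\|^2=\sigma^2(f)$. ∎
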